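# Existence and Order Growth of Functional Observers for Time-Delay Systems with Delayed Output Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $z(t)=Fx(t)$ for a linear system with state delay $\tau$ whose output carries the delays $\tau$ and $h\ge\tau$. Observers must be internally stable, use only pointwise delays, and have an estimation error that is decoupled from the plant. Trinh, Nam and Fernando gave a sufficient existence condition for observers with internal delays $\tau$ and $h$, called Structure-C, of order at most three times the plant dimension. We leave the order free and obtain a necessary and sufficient condition. Whenever any choice of pointwise delays admits an observer, so does Structure-C.

The main result determines how the least order grows with $h$ when the plant matrices and $\tau$ are fixed. Suppose that the plant is spectrally detectable, that each output channel carries one of the two delays, and that some exponentially growing mode of $z$ is visible only in the $h$-delayed channels. Then, for all large $h$, the least order of a Structure-C observer lies between two positive multiples of $h^{2/3}$. We prove this under more general algebraic hypotheses, and we determine up to constants the trade-off between the order and the number of $\tau$-delay lines.

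## I. Introduction

A feedback law needs the present value of a few linear combinations of the state, while sensors and communication links deliver past values. A functional observer estimates these combinations directly. When the plant is unstable and the measurements are old, the observer must also predict. One then needs to know whether an observer exists and how many integrators it requires.

Darouach [2] studied functional observers for systems with state delays and instantaneous outputs. Trinh, Nam and Fernando [1] allowed a separate measurement delay $h$. Their most general result, Theorem 6, gives a Structure-C observer provided that a rank condition holds for a chosen generalized functional and that a free gain can be found which stabilizes the error system. The condition is sufficient only, the gain is sought through a sufficient LMI, and the order is at most $3n$ for an $n$-dimensional plant. The subsequent papers [3], [4] enlarge the admissible delays by related LMI designs. Least-order functional observers for delay-free plants are characterized in [5].

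Other methods apply when the whole state is detectable. Observers with pointwise delays then exist [6], and stabilizing compensators can be obtained by rational approximation [7]. Chains of sub-predictors [8]–[10] handle long delays by dividing them into short pieces, using a number of stages proportional to the delay. These works do not decide existence for a functional of an undetectable plant, and they do not give the least order of Structure-C.

We address both questions. The least order turns out to grow more slowly than $h$, because the $\tau$-delay channel of the observer can do the work of many integrators. This happens even when the plant has no state delay.

**Contributions:** Theorem 1 gives a necessary and sufficient existence condition for every pair $0<\tau\le h$, commensurate or not. It involves no auxiliary functional and no unknown gain. Theorem 2 concerns a fixed plant and a fixed $\tau$. It assumes that the $h$-delayed measurements are indispensable for some growing mode and that the existence condition does not degenerate as $h$ grows. It then shows that the least order of Structure-C is $\Theta(h^{2/3})$. If at most $k$ delay lines of length $\tau$ are allowed, with $k$ between a constant and $h^{2/3}$, the least order is $\Theta(h/\sqrt k)$.

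Several ingredients are borrowed. Treating observer design as a linear equation over a ring follows Hautus and Sontag [11], and approximating a Bézout identity by rational functions follows [7]. The covering argument in Lemma 2 adapts the potential-theoretic method of Eremenko and Sodin [12], which draws on Rickman's work. Lemma 3 uses logarithmic derivatives as in Nevanlinna theory.

**Organization:** Section II states the problem and Section III collects the analytic lemmas. Section IV treats existence and design, and Section V treats the least order. Each of these two sections ends with an example. Section VI concludes, and the Appendix proves the lemmas of Section III.

## II. System Description and Problem Statement

The plant is
$$
\begin{aligned}
\dot x(t)&=Ax(t)+A_\tau x(t-\tau)+Bu(t),\\
y(t)&=C_\tau x(t-\tau)+C_hx(t-h),\qquad z(t)=Fx(t),
\end{aligned}\tag{1}
$$
where $x(t)\in\mathbb R^n$, $0<\tau\le h$, and all matrices are real and constant. Initial functions are continuous and $u$ is locally integrable.

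Let $s$ stand for differentiation, and let $d_1,d_2$ stand for the delays $\tau,h$. Put
$$
\Delta=sI-A-d_1A_\tau,\qquad C=d_1C_\tau+d_2C_h,
$$
so that $\Delta x=Bu$ and $y=Cx$.

A *quasi-polynomial* is a finite sum $\sum_\theta p_\theta(s)e^{-\theta s}$ with distinct $\theta\ge0$ and polynomials $p_\theta$, real unless stated otherwise. This representation is unique. A polynomial in $(s,d_1,d_2)$ becomes a quasi-polynomial under the substitution
$$
d_1=e^{-\tau s},\qquad d_2=e^{-hs}.\tag{2}
$$
This substitution is understood whenever such a polynomial is treated as a function of $s$ alone.

*General Point-Delay Structure*

An estimator of order $q$ has the form
$$
\dot w=\mathcal Nw+\mathcal Gy+\mathcal Ju,\qquad \hat z=Ew+\mathcal My,\qquad w(t)\in\mathbb R^q.\tag{3}
$$
Here $E$ is constant, and $\mathcal N,\mathcal G,\mathcal J,\mathcal M$ are finite sums of real matrices times pointwise delays of arbitrary nonnegative lengths.

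*Structure-C*

As in [1], $\mathcal N=N+d_1N_\tau+d_2N_h$. The matrix $\mathcal M$ has degree at most one in $(d_1,d_2)$, and $\mathcal G,\mathcal J$ have degree at most two. Our constructions use only the *basic form*
$$
\dot w(t)=Nw(t)+N_\tau w(t-\tau)+N_hw(t-h)+Gy(t)+Ju(t),\qquad \hat z(t)=Ew(t).\tag{4}
$$
It needs $\operatorname{rank}N_\tau$ scalar delay lines of length $\tau$ and $\operatorname{rank}N_h$ of length $h$. For $h=\tau$ it is an instance of Structure-B of [1].

For (3), define
$$
\chi=\det(sI-\mathcal N),\qquad V=E\operatorname{adj}(sI-\mathcal N),\qquad Q=\chi\mathcal M+V\mathcal G .
$$
For large $t$, the error $e=\hat z-z$ satisfies $\chi e=V\mathcal Ju-(\chi F-QC)x$ in the sense of distributions. We call (3) a *functional observer* if it has two properties.

- **(S) Stability.** $\chi$ has no zero with $\Re s\ge0$.
- **(D) Decoupling.** There is a quasi-polynomial matrix $P$ with
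$$
\chi F=P\Delta+QC,\qquad V\mathcal J=PB.\tag{5}
$$

Under (D), $\chi e=P(Bu-\Delta x)=0$ for large $t$. Since $\chi$ is monic in $s$, this is a retarded equation, and its continuous solution $e$ eventually becomes classical. By (S), $e(t)\to0$ exponentially for all inputs and initial data [13].

The problem is to decide whether a functional observer exists and to estimate $q_{\min}(h)$, the least order of one with Structure-C.

*Remark 1:* The observers of [1] have these properties. They estimate a generalized functional $Hx$, with $H=H_0+d_1H_\tau+d_2H_h$ and $F=EH$, by $w+\mathcal M_0y$. With $T=H-\mathcal M_0C$, their decoupling equations read
$$
(sI-\mathcal N)T=T\Delta+\mathcal GC,\qquad \mathcal J=TB.
$$
Multiplication by $V$ gives (5) with $P=VT$ and $\mathcal M=E\mathcal M_0$. We keep the architecture of [1], but we do not require each observer state to estimate a generalized functional. This removes the restriction $q\le3n$.

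*Remark 2:* If $B$ has a right inverse $B^-$, then (D) follows from (S) and convergence for all inputs. Indeed, exponential trajectories with $\Re s>0$ show that $V\mathcal Ju_0=(\chi F-QC)x_0$ whenever $Bu_0=\Delta x_0$. This gives (5) with $P=V\mathcal JB^-$.

## III. Notation and Preliminaries

We write $\overline{\mathbb C}_+=\{\Re s\ge0\}$, and $\mathbb D(s,r)$ for the open disc with centre $s$ and radius $r$. Zeros are counted with multiplicity. The finite set of zeros of $\det\Delta(s)$ in $\overline{\mathbb C}_+$ is denoted by $\Lambda$. It does not depend on $h$.

The letter $c$ denotes a positive constant that may change from one occurrence to the next. In Lemmas 2 and 3 it is absolute. Elsewhere it may depend on the data declared fixed, but not on $h$, $\ell$ or $k$.

**Lemma 1** (see [14, Part III, Problem 206.2]). *Let $p_j$ be nonzero complex polynomials and let $\theta_j\in[0,H]$ be distinct. Then $\sum_jp_j(s)e^{-\theta_js}$ has at most $\sum_j(1+\deg p_j)-1+Hb/(2\pi)$ zeros in any closed horizontal strip of height $b$.*

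For a polynomial of degrees $(q,k)$ in $(s,e^{-s})$, Lemma 1 allows clusters of about $qk$ zeros. Only much smaller clusters can occur at the edge of a zero-free right half-plane.

**Lemma 2.** *Let $P(s,d)$ be a complex polynomial of degree at most $q$ in $s$ and at most $k$ in $d$, where $1\le k\le q$. Suppose that $f(s)=P(s,e^{-s})$ has no zero with $\Re s>0$. Then, for every $\rho>0$, it has at most $c(q\sqrt k+k\rho)$ zeros in $|s|\le\rho$.*

*Proof:* See Appendix A.

**Lemma 3.** *Let $0<\tau\le h$, let $N,N_\tau,N_h\in\mathbb R^{q\times q}$, and put $k=\max(1,\operatorname{rank}N_\tau)$. Suppose that*
$$
\chi(s)=\det(sI-N-e^{-\tau s}N_\tau-e^{-hs}N_h)
$$
*has no zero in $\overline{\mathbb C}_+$, while $\chi_0(s)=\det(sI-N-e^{-\tau s}N_\tau)$ has a zero of real part $\alpha>0$. Then*
$$
h\le c\big(q\sqrt k/\alpha+k\tau\big).
$$

*Proof:* See Appendix B.

The next two lemmas are used for design. The first solves an approximate Bézout equation with rational functions. The second replaces a rational function of high degree by an expression with fewer integrators and some $\tau$-delays.

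**Lemma 4.** *Fix $A,A_\tau,\tau$, polynomials $b_1,\dots,b_g\in\mathbb R[s,d_1,d_2]$, and an integer $n_1$ larger than their total degrees. Put*
$$
D_0=\frac{\det\Delta}{(s+1)^n},\qquad D_i=\frac{b_i}{(s+1)^{n_1}}\quad(1\le i\le g).
$$
*There are positive integers $c_1,\ell_0$ with the following property. Let $h\ge\tau$, and let $\ell\ge\max(h,\ell_0)$ be an integer such that*
$$
\max_i|b_i(\lambda)|\ge e^{-\ell}\qquad\text{for all }\lambda\in\Lambda.\tag{6}
$$
*Then there are real polynomials $X_0,\dots,X_g$ in $1/(s+1)$, of degree at most $m=c_1\ell$, such that*
$$
\Big|\sum_{i=0}^gD_iX_i-1\Big|\le\frac14\ \text{ on }\overline{\mathbb C}_+,
\qquad
|X_i(s)|\le c\,e^{cm/|s+1|}\ \text{ for }|s+1|\ge c.\tag{7}
$$

*Proof:* See Appendix C.

**Lemma 5.** *Let $m,K,L$ be positive integers and let $\beta>0$. Put $\gamma=1+2\beta$ and $\Phi(s)=\big((s+1)/(s+\gamma)\big)^m$. Assume that*
$$
\delta:=\frac{(2\beta\tau m)^L}{(L!)^2}+\sqrt2\,3^me^{-\beta\tau K/2}\le\frac12 .
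$$
*Let $X$ be a real polynomial in $1/(s+1)$ of degree at most $m$, with $|X(s)|\le M$ for $|s+1|\ge\beta$. Then there is a function*
$$
Y(s)=X(\infty)+\sum_{l=0}^K\sum_{j=1}^L\frac{y_{lj}\,e^{-l\tau s}}{(s+\gamma)^j},\qquad y_{lj}\in\mathbb R,\tag{8}
$$
*such that $|Y/\Phi-X|\le4\delta Mm^{3/2}$ on $\overline{\mathbb C}_+$.*

*Proof:* See Appendix D.

## IV. Existence and Design of Functional Observers for Given Delays

Equation (5) suggests considering the polynomials $a\in\mathbb R[s,d_1,d_2]$ for which
$$
aF=P\Delta+QC\tag{9}
$$
has a solution in matrices $P,Q$ over $\mathbb R[s,d_1,d_2]$. They form an ideal $\mathfrak a$. If (9) is required only after the substitution (2), we obtain an ideal $\mathfrak a_h\supseteq\mathfrak a$.

For irrational $h/\tau$ the two ideals coincide. If $h/\tau=i/j$ in lowest terms, $\mathfrak a_h$ is obtained by reading (9) modulo $d_1^i-d_2^j$. Both ideals are module quotients, so finitely many generators can be found with Gröbner bases [15]. By Cramer's rule, both contain every $n\times n$ minor of $\binom{\Delta}{C}$.

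We first convert identities of the form (9) into an observer, keeping track of its size.

**Lemma 6.** *Fix the plant matrices, $\tau$, polynomials $b_i$, and polynomial matrices $P_i,Q_i$, $1\le i\le g$. Let $h\ge\tau$ be such that $b_iF=P_i\Delta+Q_iC$ holds after (2), and let $\ell\ge h$ be an integer satisfying (6). Then, for each integer $1\le k\le\ell^{2/3}$, there is a functional observer (4) with*
$$
q\le c\ell/\sqrt k,\qquad \operatorname{rank}N_\tau\le ck,\qquad \operatorname{rank}N_h\le c.
$$

*Proof:* We may assume that $\ell$ exceeds any prescribed constant, since raising it to that constant only changes $c$. Take $n_1$ larger than the total degrees of all $b_i,P_i,Q_i$. Lemma 4 provides $X_0,\dots,X_g$ and $m=c_1\ell$.

*Step 1: reducing the number of integrators.* Set
$$
\beta=m/k,\qquad L=\lceil c_2m/\sqrt k\,\rceil,\qquad K=\lceil c_3k\rceil,
$$
where $c_2$, and then $c_3$, are large constants. Since $\beta\ge m^{1/3}$, (7) gives $|X_i|\le M:=ce^{ck}$ for $|s+1|\ge\beta$. From $L!\ge(L/e)^L$ and $L\le c_2m+1$, we obtain
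$$
\delta\le(2e^2\tau/c_2^2)^L+\sqrt2\,3^me^{-c_3\tau m/2}\le2e^{-L}.
$$
Also $L\ge c_2m^{2/3}\ge c_2k$. Hence $4\delta Mm^{3/2}\le c\,m^{3/2}e^{-m^{2/3}}$.

Let $Y_i$ be obtained from $X_i$ by Lemma 5. The $D_i$ are bounded on $\overline{\mathbb C}_+$ independently of $h$. For large $\ell$, the function $U=\sum_{i=0}^gD_iY_i$ therefore satisfies $|U/\Phi-1|\le1/2$ there. Since $|\Phi|\ge\gamma^{-m}$,
$$
\inf_{\overline{\mathbb C}_+}|U|>0.\tag{10}
$$

In each $Y_i$, now replace $e^{-\tau s}$ by $\eta e^{-\tau s}/(s+\eta)$, with $\eta>0$. On $\overline{\mathbb C}_+$ this changes $e^{-l\tau s}(s+\gamma)^{-j}$ by at most $l/\eta$. Thus (10) persists for large $\eta$. We keep the names $Y_i$ and $U$.

*Step 2: realization.* Call a system $\dot w=\mathcal Nw+Gv$ with output $\mathcal Ew+Dv$ a *block* if $\mathcal N,\mathcal E$ are affine in $(d_1,d_2)$, the matrices $G,D$ are constant, and (S) holds. Call a state *$\tau$-tapped* or *$h$-tapped* if its value with that delay occurs in $\mathcal Nw$ or $\mathcal Ew$.

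Series and parallel connections of blocks are blocks. Their orders add, and no new tapped states arise. If a scalar block has a transfer function $U$ satisfying (10), then $D=U(+\infty)\ne0$. Its inverse has state matrix $\mathcal N-G\mathcal E/D$, and
$$
\det(sI-\mathcal N+G\mathcal E/D)=\det(sI-\mathcal N)\,U/D.
$$
So $1/U$ is a block of the same order, with no new tapped states.

The functions $1,s,d_1,d_2$, each divided by $s+1$, are blocks of order one. Consequently, a fixed polynomial of total degree at most $j$, divided by $(s+1)^j$, is a block of fixed order.

Each $Y_i$ is realized by a chain of $K$ copies of $\eta d_1/(s+\eta)$, whose signals are combined linearly and fed into a chain of $L$ copies of $1/(s+\gamma)$. This block has order $K+L$, at most $K$ states that are $\tau$-tapped, and none that is $h$-tapped.

It follows that the matrices
$$
\mathcal P=\frac1{(s+1)U}\Big(\frac{Y_0F\operatorname{adj}\Delta}{(s+1)^{n-1}}+\sum_{i=1}^g\frac{Y_iP_i}{(s+1)^{n_1-1}}\Big),
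\qquad
\mathcal Q=\frac1{(s+1)U}\sum_{i=1}^g\frac{Y_iQ_i}{(s+1)^{n_1-1}}
$$
have a joint realization as a block of order at most $c(K+L)\le c\ell/\sqrt k$. At most $ck$ of its states are $\tau$-tapped, and at most $c$ are $h$-tapped. Placing the factor $1/(s+1)$ last gives
$$
(\mathcal P\ \ \mathcal Q)=E(sI-\mathcal N)^{-1}(J_0\ \ G)
$$
with constant $E,J_0,G$.

*Step 3: decoupling.* By construction,
$$
\mathcal P\Delta+\mathcal QC=U^{-1}\sum_{i=0}^gD_iY_i\,F=F.
$$
Put $J=J_0B$. Multiplication by $\chi$ yields (5) with $P=VJ_0$. ∎

The existence problem can now be settled.

**Theorem 1.** *Let $0<\tau\le h$, and let $b_1,\dots,b_g$ generate $\mathfrak a_h$. The following statements are equivalent.*

- *(i) A functional observer (3) exists for some order and some pointwise delays.*
- *(ii) $\operatorname{rank}\big(b_1(\lambda)\ \cdots\ b_g(\lambda)\big)=1$ for every $\lambda\in\Lambda$.*
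- *(iii) A Structure-C functional observer of the basic form (4) exists.*

*Proof:* If (ii) holds, then (6) holds for large $\ell$, and Lemma 6 gives (iii). Clearly (iii) implies (i).

Assume (i), and fix $\lambda\in\Lambda$. Group the terms $p_\theta(s)e^{-\theta s}$ of $\chi$, $P$ and $Q$ according to the coset of $\theta$ modulo $\tau\mathbb Z+h\mathbb Z$. Choose a representative $\theta_j$ of each coset that occurs. After subtracting a large integer multiple of $\tau+h$ from each $\theta_j$, we can write
$$
(\chi,P,Q)=\sum_je^{-\theta_js}(\chi_j,P_j,Q_j),
$$
where $\chi_j,P_j,Q_j$ are polynomial in $(s,e^{-\tau s},e^{-hs})$.

Multiplication by $\Delta$ or $C$ preserves cosets. Hence (5) splits into the identities $\chi_jF=P_j\Delta+Q_jC$, and every $\chi_j$ belongs to $\mathfrak a_h$. By (S), $\chi(\lambda)\neq0$. Thus some $\chi_j$, and therefore some generator, is nonzero at $\lambda$. ∎

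*Remark 3:* If $\binom{\Delta(\lambda)}{C(\lambda)}$ has rank $n$ on $\Lambda$, its minors give (ii). This is the spectrally detectable case treated in [6]. Theorem 1 also covers undetectable plants.

*Example 1:* We consider two cases with $h=\tau$.

*Case 1:* Let
$$
\dot x(t)=2x(t)+x(t-\tau)+u(t),\qquad y(t)=x(t-\tau),\qquad z=x.
$$
In [1, Example 2], Structure-B reaches $\tau<0.5$, and a second internal delay gives a design at $\tau=0.56$. Here $d_1\in\mathfrak a$, and $e^{-\tau\lambda}$ never vanishes. By Theorem 1, Structure-B of sufficiently high order works for every $\tau$.

An explicit third-order observer covers $\tau<1.81$. Let
$$
p_3(\xi)=\xi^3-9\xi^2+36\xi-60,\qquad p_2(\xi)=3\xi^2+24\xi+60,
$$
and let $\xi_0=3.6378\ldots$ be the real root of $p_3$. With $\xi=\tau(s-2)+\xi_0$, define the quadratic polynomials
$$
X(s)=\frac{p_3(\xi)}{\tau^3(s-2)},\qquad Y(s)=\tau^{-3}e^{2\tau-\xi_0}p_2(\xi).
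$$
Then
$$
\chi:=X\Delta+(X+Y)C=\tau^{-3}\big(p_3(\xi)+p_2(\xi)e^{-\xi}\big).
$$
Since $-p_2/p_3$ is the $[2/3]$ Padé approximant of $e^\xi$, the function $\chi$ has a sixfold zero at $2-\xi_0/\tau$. For a retarded scalar equation of order $j$ with one delay, a real characteristic root of multiplicity $2j$ is strictly rightmost [16, Theorem 3.1]. Hence the observer canonical realization of $\chi\hat z=Xu+(X+Y)y$ is a functional observer (4) whenever $\tau<\xi_0/2$.

*Case 2:* Let
$$
\dot x_1=u,\qquad \dot x_2(t)=-x_2(t)+x_1(t)-x_1(t-\tau),\qquad y=0,\qquad z=x_2.
$$
The estimator $\dot{\hat z}(t)=-\hat z(t)+\int_{t-\tau}^tu(\theta)\,d\theta$ converges. However, with $P=(P_1\ P_2)$, equation (9) reads
$$
sP_1=(1-e^{-\tau s})P_2,\qquad a=(s+1)P_2.
$$
Because $s$ and $e^{-\tau s}$ are algebraically independent, $s$ divides $P_2$. Thus $a(0)=0$ for all $a\in\mathfrak a_h$, and no functional observer (3) exists. Condition (ii) therefore cannot be replaced by the requirement that zero input and zero output force $z(t)\to0$.

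## V. Least Order of Functional Observers for Long Measurement Delays

We now fix the plant matrices and $\tau$, and let $h$ grow. For $\lambda\in\Lambda$, let $\pi_\lambda\in\mathbb C[d]$ be the monic greatest common divisor of the polynomials
$$
a(\lambda,e^{-\tau\lambda},d),\qquad a\in\mathfrak a,
$$
with $\pi_\lambda=0$ if they all vanish identically. It can be computed from generators of $\mathfrak a$ and is independent of $h$. We use two hypotheses.

- **(H1)** $\pi_\lambda(0)=0$ for some $\lambda\in\Lambda$ with $\alpha:=\Re\lambda>0$.
- **(H2)** No $\pi_\lambda$ is the zero polynomial, and $\pi_\lambda$ has no zero on $|d|=1$ when $\Re\lambda=0$.

Hypothesis (H1) says that a growing mode cannot be handled without the $h$-delayed measurements. Hypothesis (H2) keeps the test of Theorem 1 from degenerating for large $h$. Corollary 1 gives rank conditions that imply both.

**Theorem 2.** *Fix the matrices of (1) and $\tau>0$.*

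*(a) Assume (H1). For every $h\ge\tau$, every Structure-C functional observer of order $q$ satisfies*
$$
h\le c_0\Big(\frac{q\sqrt k}{\alpha}+q\tau\Big),\qquad k=\max(1,\operatorname{rank}N_\tau),\tag{11}
$$
*where $c_0$ is an absolute constant.*

*(b) Assume (H2). For every sufficiently large $h$ and every integer $1\le k\le h^{2/3}$, there is a functional observer (4) with*
$$
q\le ch/\sqrt k,\qquad \operatorname{rank}N_\tau\le ck,\qquad \operatorname{rank}N_h\le c.
$$

*(c) Assume (H1) and (H2). There are constants $c,h_0$ such that*
$$
c^{-1}h^{2/3}\le q_{\min}(h)\le c\,h^{2/3}\qquad\text{for all }h\ge h_0.\tag{12}
$$
*For $h\ge h_0$ and $c\le k\le h^{2/3}$, the least order of a Structure-C functional observer with $\operatorname{rank}N_\tau\le k$ lies between $c^{-1}h/\sqrt k$ and $ch/\sqrt k$.*

*Proof:* (a) If $h\le(q+2)\tau$, then (11) holds with $c_0\ge3$. Assume that $h>(q+2)\tau$. We first show that the polynomial
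$$
\chi(s,d_1,d_2)=\det(sI-N-d_1N_\tau-d_2N_h)
$$
belongs to $\mathfrak a$, even if the delays are commensurate.

The polynomial matrix $\chi F-QC$ has total degree at most $q+2$. Write it as $\sum_jR_j(d_1,d_2)s^j$. Right division by $\Delta$ gives
$$
\chi F-QC=P_*\Delta+R_*,\qquad R_*=\sum_jR_j\,(A+d_1A_\tau)^j,
$$
where $P_*$ is polynomial. The matrix $R_*$ is free of $s$ and has total degree at most $q+2$.

After the substitution (2), equation (5) gives $R_*=(P-P_*)\Delta$. If $P\ne P_*$, the right side has positive degree in $s$, while the left side has not. Hence $R_*$ vanishes after (2). Because $h>(q+2)\tau$, the numbers $i\tau+jh$ with $0\le i\le q+2$ and $j\ge0$ are distinct. Thus $R_*=0$ as a polynomial matrix, and $\chi\in\mathfrak a$.

Consequently $\pi_\lambda$ divides $\chi(\lambda,e^{-\tau\lambda},d)$. For the root $\lambda$ in (H1), setting $d=0$ gives
$$
\det(\lambda I-N-e^{-\tau\lambda}N_\tau)=0.
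$$
Lemma 3 now yields (11).

(b) Fix generators $b_i$ of $\mathfrak a$ and corresponding solutions $P_i,Q_i$ of (9). Bézout's identity in $\mathbb C[d]$ and the inequality $|e^{-h\lambda}|\le1$ give
$$
\max_i|b_i(\lambda)|\ge c^{-1}|\pi_\lambda(e^{-h\lambda})|.
$$
If $\Re\lambda=0$, the right side is bounded away from zero by (H2). If $\Re\lambda>0$, then $e^{-h\lambda}\to0$. The lowest nonzero term of $\pi_\lambda$ then shows that the right side is at least $e^{-ch}$ for large $h$. Thus (6) holds with $\ell=\lceil ch\rceil$ for some $c\ge1$, and Lemma 6 applies.

(c) Part (a) gives $h\le cq\sqrt k\le cq^{3/2}$, which proves both lower bounds. Part (b) with $k=\lfloor h^{2/3}\rfloor$ proves the upper bound in (12). For the last assertion, apply (b) with $\lfloor k/c\rfloor$ in place of $k$, where $c\ge1$ is the constant in (b). ∎

**Corollary 1.** *Suppose that each output channel carries only one delay, that is, for each row index the row of $C_\tau$ or the row of $C_h$ is zero. Then all conclusions of Theorem 2 hold if*

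- *(i) $\operatorname{rank}\begin{pmatrix}\Delta(\lambda)\\C_\tau\\C_h\end{pmatrix}=n$ for all $\lambda\in\Lambda$, and*
- *(ii) $\operatorname{rank}\begin{pmatrix}\Delta(\lambda)\\C_\tau\\F\end{pmatrix}>\operatorname{rank}\begin{pmatrix}\Delta(\lambda)\\C_\tau\end{pmatrix}$ for some $\lambda$ with $\Re\lambda>0$.*

*Proof:* By (i), some $n\times n$ minor of $\binom\Delta C$, evaluated at $(\lambda,e^{-\tau\lambda},d)$, is a nonzero monomial in $d$. Since $\pi_\lambda$ divides it, (H2) holds.

By (ii), there is a vector $v$ with $\Delta(\lambda)v=0$, $C_\tau v=0$ and $Fv\ne0$. Evaluate (9) at $(\lambda,e^{-\tau\lambda},0)$ and multiply by $v$. Every $a\in\mathfrak a$ vanishes at this point, so (H1) holds. ∎

*Remark 4:* Under (H1), the conditions of [1, Theorem 6] must fail once
$$
h>c_0\big((3n)^{3/2}/\alpha+3n\tau\big).
$$
This is so for every generalized functional from which $z$ is recovered as in Remark 1, and for every gain. A less conservative LMI cannot remove this obstruction.

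*Example 2:* Fix $\tau>0$ and a real number $a_\tau\ge0$. Consider
$$
\dot x(t)=2x(t)+a_\tau x(t-\tau)+u(t),\qquad y(t)=x(t-h),\qquad z=x.
$$
The equation $\lambda=2+a_\tau e^{-\tau\lambda}$ has a real root $\lambda\ge2$, so Corollary 1 applies. Structure-C observers with a bounded number of internal $\tau$-delay lines need an order at least proportional to $h$. Without that restriction, the least order is $\Theta(h^{2/3})$, and this rate is attained with a bounded number of delay lines of length $h$.

The choice $a_\tau=1$ gives the state equation of [1, Example 2]. The choice $a_\tau=0$ shows that the saving does not depend on a state delay in the plant. By Remark 2, the lower bounds in this example hold for every stable Structure-C estimator that converges for all inputs.

## VI. Conclusion

A stable, decoupled functional observer with pointwise delays exists exactly when the generators of $\mathfrak a_h$ have no common zero among the plant's characteristic roots in the closed right half-plane. In that case the internal delays $\tau$ and $h$ suffice. For a fixed plant and fixed $\tau$ satisfying (H1) and (H2), the least order of Structure-C grows like $h^{2/3}$.

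The constants have not been optimized, and the construction may use very large gains. The lower bound concerns Structure-C and does not cover observers with further internal delay lengths. The least order for such observers, and its growth when (H1) fails, are not settled here.

## VII. Appendix: Zero Counting and Approximation

Symbols introduced within a proof are local to that proof.

### A. Proof of Lemma 2

If $\rho\ge q$, Lemma 1 gives at most $(q+1)(k+1)+k\rho/\pi\le5k\rho$ zeros. Assume that $\rho<q$, and put $\sigma=\max(\rho,q/\sqrt k)$. Then $1\le\sigma\le q$.

*Step 1: a periodic majorant.* Let $T\ge13$ be an absolute integer, chosen in Step 2, and put $R=(2\pi T+10)q$. Define
$$
\Psi(s)=\log\max_{|\xi|\le R}|P(\xi,e^{-s})|,\qquad v(s)=\Psi(s)-\log|f(s)|.
$$
The function $\Psi$ is subharmonic on $\mathbb C$ and $2\pi i$-periodic. Let $\nu$ be its Riesz measure. On $\Re s>0$, the function $\log|f|$ is harmonic, so $v$ is continuous and subharmonic with Riesz measure $\nu$. The same holds for every translate $v_j(s)=v(s+2\pi ij)$, $j\in\mathbb Z$. Moreover, $v(s)\ge0$ when $|s|\le R$.

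Consider a polynomial of degree at most $q$ and any $q+1$ distinct points of $s+2\pi i\mathbb Z$ in $|\xi|\le R$. By Lagrange interpolation, its maximum modulus on that disc is at most its maximum modulus at those points multiplied by
$$
\sum_{j=0}^q\frac{(2R)^q}{(2\pi)^q\,j!\,(q-j)!}\le e^{\delta},\qquad \delta:=q\log\frac{2eR}{\pi q}\le cq.
$$
Applying this to $P(\cdot,e^{-s})$ gives the following property.

(∗) If $\Re s>0$ and $|s|\le10q$, at most $q$ of the nonnegative numbers $v_j(s)$, $0\le j<Tq$, exceed $\delta$.

Put
$$
I(s,r)=\int_0^r\nu(\mathbb D(s,t))\,\frac{dt}t.
$$
Suppose that the closure of $\mathbb D(s,r)$ lies in $\Re s>0$ and that $v_j\ge0$ on it. By Jensen's formula, the mean of $v_j$ on the boundary is $v_j(s)+I(s,r)$. Majorizing $v_j$ by its Poisson integral gives
$$
v_j(s')\le\frac{r+|s'-s|}{r-|s'-s|}\big(v_j(s)+I(s,r)\big),\qquad s'\in\mathbb D(s,r).\tag{13}
$$

*Step 2: a local bound on $\nu$.* For $s$ in the strip $0<\Re s<4q$, let $\kappa(s)$ be its distance to the boundary of the strip. Call $\mathbb D(s,\kappa(s)/8)$ a *standard disc*. Let $\Xi$ be the supremum of $\nu$ over standard discs. It is finite because $\nu$ is locally finite on $\mathbb C$ and periodic.

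Each disc $\mathbb D(s,\kappa(s)/2)$ is covered by an absolute number $c_4$ of standard discs. Take $T=12c_4+1$.

Fix $s$ in the strip and put $r=\kappa(s)/4$. To estimate $I(s,r)$, we may assume by periodicity that $|\Im s|\le\pi$. Let $\theta_j$ be the fraction of $\partial\mathbb D(s,r)$ on which $v_j>\delta$. By (∗), $\sum_j\theta_j\le q$, and at least $(T-1)q$ indices satisfy $v_j(s)\le\delta$. One of these indices has $\theta_j\le1/(T-1)$.

For this index, $I(s,r)$ is at most the mean of $v_j$ on $\partial\mathbb D(s,r)$. On the part of the circle where $v_j>\delta$, use (13) with radius $2r$. We obtain
$$
I(s,r)\le\delta+\frac3{T-1}\big(\delta+I(s,2r)\big).
$$
Since $I(s,2r)\le I(s,r)+c_4\Xi\log2$, it follows that
$$
\nu(\mathbb D(s,r/2))\log2\le I(s,r)\le2\delta+\tfrac13\Xi\log2.
$$
Taking the supremum over $s$ yields
$$
\Xi\log2\le3\delta,\qquad I(s,\kappa(s)/4)\le3\delta.\tag{14}
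$$

*Step 3: approaching the imaginary axis.* Choose $\omega\in[-\pi,\pi]$ that maximizes $\Psi(\sigma+i\omega)$. Put $s_0=q+i\omega$ and $s_1=\sigma+i\omega$.

By (∗), $v(s_0+2\pi ij)\le\delta$ for some $0\le j\le q$. Move from this point to $s_0$ along $\Re s=q$ in at most 51 steps, each of length at most $q/8$. At each step, (13) and (14) give $v(s')\le3(v(s)+3\delta)$. Hence $v(s_0)\le cq$.

Next consider
$$
I(s_0,q)=\int_{\mathbb D(s_0,q)}\log\frac q{|s-s_0|}\,d\nu(s).
$$
By (14), the disc $\mathbb D(s_0,q/4)$ contributes at most $cq$. Outside that disc the integrand is at most $4\Re s/q$.

For $l\ge0$, the part of $\mathbb D(s_0,q)$ on which $2^{-l}q<\Re s\le2^{1-l}q$ has height at most $2^{2-l/2}q$. It is therefore covered by $c2^{l/2}$ standard discs. Thus
$$
I(s_0,q)\le cq+c\,\Xi\sum_{l\ge0}2^{-l/2}\le cq.
$$
Applying (13) at $s_0$ and letting $r\uparrow q$ gives
$$
v(s_1)\le cq^2/\sigma.\tag{15}
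$$

*Step 4: counting the zeros.* For $|\xi|\le R$, the polynomial $P(\xi,\cdot)$ has degree at most $k$ and is bounded by $e^{\Psi(s_1)}$ on $|d|=e^{-\sigma}$. By the maximum principle, inside and outside this circle,
$$
\Psi(s)\le\Psi(s_1)+k\max(0,\sigma-\Re s).
$$
The closed disc of radius $12\sigma$ about $s_1$ lies in $|s|\le R$. On it, (15) gives
$$
\log|f(s)|-\log|f(s_1)|\le12k\sigma+cq^2/\sigma.
$$
By Jensen's formula, $f$ has at most $c(k\sigma+q^2/\sigma)\le c(q\sqrt k+k\rho)$ zeros in $\mathbb D(s_1,6\sigma)$. This disc contains $|s|\le\rho$. ∎

### B. Proof of Lemma 3

The function $\chi_0$ has finitely many zeros with positive real part. Let $\mu_0$ be a rightmost zero, and put $\sigma=\Re\mu_0\ge\alpha$.

The determinant defining $\chi_0$ has degree at most $k$ in $e^{-\tau s}$. Hence Lemma 2 applies to $s\mapsto\chi_0(\sigma+i\omega+s/\tau)$ for each real $\omega$. Every rectangle $\{0<\Re s\le\sigma,\ |\Im s-\omega|\le\sigma\}$ therefore contains at most
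$$
n_*:=c(q\sqrt k+k\tau\sigma)\tag{16}
$$
zeros of $\chi_0$.

Define
$$
\Gamma=\frac{\chi'}\chi-\frac{\chi_0'}{\chi_0},\qquad
\mathcal B(s)=\prod_{\chi_0(\mu)=0,\ \Re\mu>0}\frac{s-\mu}{s+\bar\mu}.
$$
Hadamard's factorization gives
$$
\Gamma'(s)=\sum_{\chi_0(\mu)=0}\frac1{(s-\mu)^2}-\sum_{\chi(\mu)=0}\frac1{(s-\mu)^2}.
$$
Thus $\mathcal B^2\Gamma'$ is analytic on $\Re s>0$. For $\Re s\ge\sigma/4$ and every zero $\mu$ of $\chi\chi_0$,
$$
\frac{|\mathcal B(s)|^2}{|s-\mu|^2}\le\frac1{(\sigma/4)^2+(\Im s-\Im\mu)^2}.
$$
By Lemma 1, a horizontal strip of height $\sigma$ contains at most $c(q^3+qh\sigma)$ such zeros. Summing over strips gives
$$
|\mathcal B^2\Gamma'|\le M:=c\,\sigma^{-2}(q^3+qh\sigma)\qquad\text{on }\Re s\ge\sigma/4.
$$

For large $\Re s$, we have $\chi/\chi_0=1+O(e^{-h\Re s})$, uniformly in $\Im s$. Cauchy's estimates then give $\Gamma'=O(e^{-h\Re s})$. So $e^{hs}\mathcal B^2\Gamma'$ is bounded on $\Re s\ge\sigma/4$. The maximum principle for bounded functions on a half-plane yields
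$$
|\mathcal B^2\Gamma'|\le Me^{-h\sigma/4}\qquad\text{on }\Re s\ge\sigma/2.\tag{17}
$$

We next find a circle about $\mu_0$ on which $\mathcal B$ is not too small. If $|s-\mu_0|=\rho\in[\sigma/4,\sigma/2]$, then $\sigma/2\le\Re s\le3\sigma/2$. Summing over the zeros of $\mathcal B$, we have
$$
-\log|\mathcal B(s)|^2
=\sum_\mu\log\Big(1+\frac{4\,\Re s\,\Re\mu}{|s-\mu|^2}\Big)
\le\sum_\mu\log\Big(1+\frac{6\sigma^2}{(\rho-|\mu-\mu_0|)^2}\Big).
$$
The mean of the term indexed by $\mu$, over $\rho\in[\sigma/4,\sigma/2]$, is at most $c/(1+|\mu-\mu_0|^2/\sigma^2)$. By (16), these means sum to at most $cn_*$. Hence $|\mathcal B|^2\ge e^{-cn_*}$ on one such circle.

This circle encloses a zero of $\chi_0$ and no zero of $\chi$. Let $s_1$ be a point on it. The argument principle and (17) give
$$
1\le\frac1{2\pi}\Big|\oint\big(\Gamma(s)-\Gamma(s_1)\big)\,ds\Big|
\le\pi\rho^2\max|\Gamma'|
\le c(q^3+qh\sigma)\,e^{cn_*-h\sigma/4}.
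$$
Therefore
$$
h\sigma/4\le cn_*+c+3\log q+\log(1+h\sigma).
$$
Since $\log(1+t)\le t/8+c$, we obtain $h\sigma\le cn_*$. Division by $\sigma\ge\alpha$ completes the proof. ∎

### C. Proof of Lemma 4

Choose $0<\varepsilon\le1/4$ such that $\det\Delta$ has no zero with $-2\varepsilon\le\Re s<0$. On $\Pi=\{\Re s\ge-2\varepsilon\}$, we have $D_0=1+O(1/|s|)$ at infinity and $|D_i|\le e^{c\ell}$. Let $\nu_\lambda$ be the multiplicity of $\lambda\in\Lambda$, and put $\nu=\sum_\lambda\nu_\lambda$.

*Step 1: construction of $X_1,\dots,X_g$.* For each $\lambda\in\Lambda$, choose an index $i(\lambda)=i(\bar\lambda)$ that attains the maximum in (6). By Cauchy's estimates and (6), the first $\nu_\lambda$ Taylor coefficients of $(s+1)^{\ell+\nu}/D_{i(\lambda)}$ at $\lambda$ have modulus at most $e^{c\ell}$.

Let $p_i$ be the Hermite interpolant of degree less than $\nu$ that has these coefficients at $\lambda$ when $i=i(\lambda)$, and zero coefficients otherwise. If $\Lambda$ is empty, take $p_i=0$. The nodes are fixed and the data are conjugate symmetric. Hence $p_i$ is real, with coefficients bounded by $e^{c\ell}$.

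Put
$$
X_i=\frac{p_i}{(s+1)^{\ell+\nu}},\qquad \phi=\sum_{i=1}^gD_iX_i.
$$
Then $(1-\phi)/D_0$ is analytic on $\Pi$. For a constant $\Omega\ge1$,
$$
|X_i(s)|\le\Big(\frac\Omega{|s+1|}\Big)^\ell\ \text{ for }|s+1|\ge\tfrac12,
\qquad
|\phi(s)|\le\Big(\frac\Omega{|s+1|}\Big)^\ell\ \text{ on }\Pi.\tag{18}
$$

*Step 2: construction of $X_0$.* Let $\varrho$ be the sum of the principal parts of $1/D_0$ at the points of $\Lambda$. Write
$$
\frac{1-\phi}{D_0}=f_1+f_2,\qquad f_1=\frac1{D_0}-\varrho,\qquad f_2=\varrho-\frac\phi{D_0}.
$$
Both functions are analytic on $\Pi$. Put $\mu(s)=(s-1)/(s+1)$ and $\varepsilon_1=1/(8\sup_{\overline{\mathbb C}_+}|D_0|)$.

The function $f_1$ does not depend on $h$ or $\ell$. As a function of $\mu$, it belongs to the disc algebra and has real Taylor coefficients. A Fejér mean of fixed degree therefore approximates it within $\varepsilon_1$ on $\overline{\mathbb C}_+$. This mean is a real polynomial in $1/(s+1)$.

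For $f_2$, use Cauchy's formula on the line $\xi=-\varepsilon+i\omega$. The contribution of $\varrho$ vanishes on closing the contour to the left. Thus
$$
f_2(s)=-\frac1{2\pi}\int_{\mathbb R}\frac{\phi(\xi)}{D_0(\xi)}\,\frac{d\omega}{s-\xi},\qquad s\in\overline{\mathbb C}_+.
$$
Insert the factor $1-(\mu(s)/\mu(\xi))^m$ into the integrand. The result is a real polynomial in $1/(s+1)$ of degree at most $m$. On $\overline{\mathbb C}_+$ it differs from $f_2$ by at most
$$
c\int_{\mathbb R}|\phi(\xi)|\,|\mu(\xi)|^{-m}\,d\omega.
$$

We have $|\mu(\xi)|>1$ on the whole line. By (18), the part where $|\xi+1|\ge2\Omega$ contributes at most $c2^{-\ell}$ when $\ell\ge2$. On the remaining bounded segment, $|\phi|\le(2\Omega)^\ell$ and $|\mu|\ge1+c^{-1}$. That segment also contributes at most $c2^{-\ell}$ if $m=c_1\ell$ with $c_1$ large.

Let $X_0$ be the sum of the two approximants. For large $c_1$ and $\ell_0$, all $X_i$ have degree at most $m$, and $|X_0-(1-\phi)/D_0|\le2\varepsilon_1$. This proves the first inequality in (7).

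*Step 3: growth near infinity.* For $i\ge1$, the second inequality in (7) follows from (18). For $i=0$, choose $\Omega_1\ge\Omega$ such that $|D_0|\ge1/2$ on
$$
S=\{i\omega:|\omega|\ge\Omega_1\}.
$$
The first inequality in (7), together with (18), gives $|X_0|\le5$ on $S$.

The formula $s=2\Omega_1\psi/(1-\psi^2)$ maps $|\psi|<1$ conformally onto $\mathbb C\setminus S$, and it shows that $1-|\psi|^2\le2\Omega_1/|s|$. Let $\psi_0\in(-1,0)$ correspond to $s=-1$. This is the only possible pole of $X_0$ in the closed disc, and its order is at most $m$. By the maximum principle, for $|s+1|\ge c$,
$$
|X_0|\le5\Big|\frac{1-\psi_0\psi}{\psi-\psi_0}\Big|^m
=5\Big(1+\frac{(1-\psi_0^2)(1-|\psi|^2)}{|\psi-\psi_0|^2}\Big)^{m/2}
\le5e^{cm/|s+1|}.\qquad∎
$$

### D. Proof of Lemma 5

Put $\zeta=s+1+\beta$. Then $\Phi=\big((\zeta-\beta)/(\zeta+\beta)\big)^m$ is a Blaschke product on $\Re\zeta>0$. Hats denote Laplace transforms in the variable $\zeta$, and $\|\cdot\|$ is the norm of real $L^2(0,\infty)$. Let
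$$
\mathcal K=\{p(t)e^{-\beta t}:\deg p<m\}.
$$
An orthonormal basis of $\mathcal K$ is given by $\varphi_j(t)=\sqrt{2\beta}\,\mathsf L_j(2\beta t)e^{-\beta t}$, $0\le j<m$, where $\mathsf L_j$ are the Laguerre polynomials.

*Step 1: piecewise approximation on $\mathcal K$.* For $g=pe^{-\beta t}\in\mathcal K$, define $\mathcal Tg$ as follows. On each interval $[l\tau,(l+1)\tau)$ with $0\le l<K$, replace $p$ by its Taylor polynomial of degree $L-1$ at $l\tau$. Set $\mathcal Tg=0$ on $[K\tau,\infty)$. The operator $\mathcal T$ is linear, and we claim that
$$
\|\mathcal Tg-g\|\le\delta\|g\|.\tag{19}
$$

Since $\mathsf L_j'=-\sum_{i<j}\mathsf L_i$, differentiation of $p$ acts on the coordinates of $g$ as $-2\beta(S+S^2+\cdots)$. Here $S$ is the backward shift, with $\|S\|\le1$ and $S^m=0$. Hence
$$
\|p^{(L)}e^{-\beta t}\|\le(2\beta)^L\sum_{i=L}^{m-1}\binom{i-1}{L-1}\|g\|\le\frac{(2\beta m)^L}{L!}\|g\|.
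$$
On $[l\tau,(l+1)\tau)$, Taylor's formula gives
$$
|\mathcal Tg(t)-g(t)|\le\int_{l\tau}^t\frac{(t-\theta)^{L-1}}{(L-1)!}\,|p^{(L)}(\theta)|e^{-\beta\theta}\,d\theta.
$$
Apply Young's inequality on each interval and sum the squares. The error on $[0,K\tau)$ has norm at most $(2\beta\tau m)^L(L!)^{-2}\|g\|$.

For the tail, use the generating function
$$
\sum_j\mathsf L_j(x)\xi^j=(1-\xi)^{-1}e^{-x\xi/(1-\xi)}.
$$
Cauchy's estimate on $|\xi|=1/3$ gives $|\mathsf L_j(x)|\le\frac32\,3^je^{x/4}$ for $x\ge0$. Consequently $|g(t)|\le\sqrt{2\beta}\,3^me^{-\beta t/2}\|g\|$. The norm of $g$ on $[K\tau,\infty)$ is thus at most $\sqrt2\,3^me^{-\beta\tau K/2}\|g\|$. This proves (19).

*Step 2: the function to be approximated.* The rational function $X\Phi-X(\infty)$ is strictly proper. Its only possible pole is $\zeta=-\beta$, of order at most $m$. It therefore equals $\hat g$ for some $g=\sum_jg_j\varphi_j\in\mathcal K$.

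On $\Re\zeta=0$ we have $|s+1|\ge\beta$ and $|\Phi|=1$, so $|\hat g|\le2M$. With $\xi=(\zeta-\beta)/(\zeta+\beta)$,
$$
\hat g=(2\beta)^{-1/2}(1-\xi)\sum_{j<m}g_j\xi^j.
$$
The Taylor coefficients of $\hat g$ in $\xi$ have modulus at most $2M$, and the numbers $g_j/\sqrt{2\beta}$ are their partial sums. Hence
$$
\|g\|\le2M\sqrt{2\beta}\,m^{3/2}.\tag{20}
$$

*Step 3: making the error divisible by $\Phi$.* Let $\Pi$ be the orthogonal projection onto $\mathcal K$. By (19) and $\delta\le1/2$, the operator $\Pi\mathcal T$ is invertible on $\mathcal K$, with inverse of norm at most 2. Put $g_*=(\Pi\mathcal T)^{-1}g$ and $v=\mathcal Tg_*$. Then $\Pi v=g$, so
$$
v-g=(I-\Pi)(\mathcal Tg_*-g_*),\qquad \|v-g\|\le2\delta\|g\|.
$$

Since $v-g$ is orthogonal to $\mathcal K$, its transform vanishes to order $m$ at $\zeta=\beta$. Therefore $(\hat v-\hat g)/\Phi$ belongs to the Hardy space $H^2$ of $\Re\zeta>0$ and has the same norm as $\hat v-\hat g$. For $s\in\overline{\mathbb C}_+$ we have $\Re\zeta\ge\beta$. The Cauchy–Schwarz inequality and (20) give
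$$
\Big|\frac{\hat v-\hat g}{\Phi}\Big|\le\frac{\|v-g\|}{\sqrt{2\beta}}\le4\delta Mm^{3/2}.
$$

Finally, put $Y=X(\infty)+\hat v$. Integration by parts on each interval shows that $Y$ has the form (8), because $\zeta+\beta=s+\gamma$. Since $Y/\Phi-X=(\hat v-\hat g)/\Phi$, the proof is complete. ∎
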